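# Weighted Sum-Rate Maximization with a Limited Number of Streams: Extreme Beamformers and the Cost of Pruning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal beamformers for weighted sum-rate (WSR) maximization are known to lie on the boundary of the constraint set. We ask how many data streams they carry, and how much rate is lost when this number is capped. We consider linear beamforming in multi-cell MIMO networks whose constraints depend only on the transmit covariances. At a local optimum, a base station with $N$ antennas has at most $N^2$ active streams, and all $N^2$ can be necessary. Nevertheless, any beamformers can be pruned to $N$ streams per station while preserving every transmit covariance and more than two thirds of each cell's WSR. With $m$ streams, as $N\to\infty$ and then $m/N\to\infty$, the worst-case relative loss is asymptotic to $N/(4m)$. For a single cell with a total power constraint, it is asymptotic to $N/(16m)$. In the latter setting, zero-forcing with stream selection always attains $\ln 2$ times the optimal WSR, up to half a nat times the largest weight. The factor $\ln 2$ cannot be improved.**

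***Index Terms*—Weighted sum-rate (WSR) maximization, optimization landscape, stream selection, zero-forcing, determinantal sampling.**

## I. Introduction

Weighted sum-rate (WSR) maximization is a standard criterion for designing linear beamformers. It is usually solved locally by the weighted minimum mean-square error method [1] or by minorization-maximization [2], and convergence rates are available [3], [4]. In their landscape analysis, Yang, Zhang, and Zhao [3] showed that the optimal beamformers lie on the boundary of the constraint set. Their two-link example displays a second feature: both of its reported solutions switch a link off. The boundary theorem does not describe this feature. We therefore ask how many streams remain on at an optimum, and what it costs to switch off more.

Dimension counting suggests that $N$ antennas should carry at most $N$ streams. At finite signal-to-noise ratio (SNR), this is false. Take two transmit antennas and four equally weighted single-antenna users, with unit-norm channels satisfying $|\mathbf h_i^{\mathsf H}\mathbf h_j|^2=1/3$ for $i\ne j$. Under a small total power budget, every optimal solution serves all four users. We show that $N^2$ is the correct general bound.

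Our main results bound the loss caused by a cap of $m\ge N$ streams, uniformly over channels, weights, SNRs, and numbers of users. Under arbitrary covariance constraints, $N$ streams per station retain 67% of the optimum and $2N$ streams retain 86%. For a single cell with a total power constraint, these guarantees rise to 83% and 95% as $N\to\infty$. In both settings, we determine the leading constant of the worst-case large-array loss as $m/N\to\infty$. In the single-cell total-power setting, we also determine the best factor for zero-forcing (ZF), up to an additive term independent of the system size.

Several studies address related questions. Yu and Rhee [5] obtained $N^2$-type bounds for capacity-achieving transmission, where the optimization is convex. For linear beamforming, [6] showed that too many streams can reduce the multiplexing gain. ZF with user selection is asymptotically optimal under Rayleigh fading when $N$ is fixed and the number of users grows [7]. We are not aware of earlier channel-independent constants comparing stream-limited or ZF beamforming with optimal linear beamforming.

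The closest mathematical results concern quantum measurements, which, like beamformers with a fixed covariance, decompose a positive matrix into positive parts. Our counting argument follows those in [8], [9]. Kotowski and Oszmaniec [10] simulate any measurement in dimension $N$ by measurements with $N+1$ outcomes, with success probability $1/8$. With a $k$-dimensional ancilla, their failure probability is $O(k^{-1/2})$. Preserving the WSR is a weaker requirement, and we obtain a loss linear in $N/m$. We remove one vector at a time, as in matrix subset selection [11], and use optimality conditions to control each removal.

## II. WSR Maximization with a Stream Cap

We use the model of [3]. There are $K$ cells. Base station (BS) $k$ has $N_k$ antennas and uses the beamforming matrix $\mathbf W_{i_k}$ for its user $i_k$. The channel from BS $l$ to that user is $\mathbf H_{i_k,l}$. Define

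$$
\mathbf S_k=\sum_i\mathbf W_{i_k}\mathbf W_{i_k}^{\mathsf H},\qquad
\mathbf T_{i_k}=\sigma_{i_k}^2\mathbf I+\sum_l\mathbf H_{i_k,l}\mathbf S_l\mathbf H_{i_k,l}^{\mathsf H},
$$

and $\mathbf F_{i_k}=\mathbf T_{i_k}-\mathbf H_{i_k,k}\mathbf W_{i_k}\mathbf W_{i_k}^{\mathsf H}\mathbf H_{i_k,k}^{\mathsf H}$. The problem is

$$
\max_{\{\mathbf W_{i_k}\}}\ f=\sum_{(i,k)}\alpha_{i_k}\left(\log\det\mathbf T_{i_k}-\log\det\mathbf F_{i_k}\right)
\quad\text{s.t.}\quad \mathbf S_k\in\mathcal S_k\ \ \forall k. \tag{1}
$$

Weights and noise powers are positive, and logarithms are natural. Each $\mathcal S_k$ is compact, and (1) is assumed feasible. Examples are total power constraints, per-antenna constraints, and the spectral constraint $\mathbf S_k\preceq P\mathbf I$.

A *stream* is a nonzero column of some $\mathbf W_{i_k}$. User $i_k$ has $d_{i_k}=\operatorname{rank}(\mathbf H_{i_k,k}\mathbf W_{i_k})$ *active* streams. Let $f^\star$ be the optimum of (1), and let $f_m$ be the optimum with at most $m$ streams per BS.

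We first recall a standard reduction to scalar streams. Put $\varphi(x)=-\log(1-x)$ and omit the user indices.

**Lemma 1.** *Let $\mathbf w_s$ be the columns of a user's beamformer. For nonzero receivers $\mathbf u_s$, set $x_s=|\mathbf u_s^{\mathsf H}\mathbf H\mathbf w_s|^2/(\mathbf u_s^{\mathsf H}\mathbf T\mathbf u_s)$. The user's rate is at least $\sum_s\varphi(x_s)$. Equality holds for suitable receivers after multiplying $\mathbf W$ on the right by a suitable unitary matrix.*

*Proof.* The rate equals $-\log\det(\mathbf I-\mathbf W^{\mathsf H}\mathbf H^{\mathsf H}\mathbf T^{-1}\mathbf H\mathbf W)$. Apply Hadamard's inequality and then Cauchy–Schwarz. For equality, diagonalize the matrix inside the determinant and take $\mathbf u_s=\mathbf T^{-1}\mathbf H\mathbf w_s$, or any nonzero vector if $\mathbf H\mathbf w_s=\mathbf 0$. ∎

Consider now a single cell with $N$ antennas and total power $P$. Fix the receivers that give equality at an optimum. Stream $s$ becomes a single-antenna user with unit noise and channel $\mathbf h_s=\mathbf H^{\mathsf H}\mathbf u_s/(\sigma\|\mathbf u_s\|)$. It inherits its user's weight $\alpha_s$. We discard zero channels and ignore the trivial case $f^\star=0$.

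Uplink–downlink duality [12] states that such users can meet given signal-to-interference-plus-noise ratio (SINR) targets with total downlink power $P$ if and only if they can do so in the uplink, with linear receivers and total power $P$. For uplink powers $q_s\ge0$ summing to $P$, define

$$
\mathbf a_s=\sqrt{q_s}\,\mathbf h_s,\qquad
\mathbf M=\mathbf I+\sum_s\mathbf a_s\mathbf a_s^{\mathsf H},\qquad
\Pi_{sj}=\mathbf a_s^{\mathsf H}\mathbf M^{-1}\mathbf a_j. \tag{2}
$$

With $x_s=\Pi_{ss}$, the minimum mean-square error (MSE) is $e_s=1-x_s$ and the SINR is $\gamma_s=x_s/e_s$. Thus $f^\star$ is the maximum of $\sum_s\alpha_s\varphi(x_s)$ over $\mathbf q$. Restricting $\mathbf q$ to at most $m$ nonzero entries gives a lower bound on $f_m$.

## III. The Number of Active Streams

The WSR is convex in the users' covariances once their sums $\mathbf S_k$ are fixed. This forces the optimum to an extreme decomposition.

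**Theorem 2.** *Every local maximizer of (1) satisfies $\sum_i d_{i_k}^2\le N_k^2$ for all $k$. Conversely, consider one cell with $N$ antennas, single-antenna users, and unit weights and noise powers.*

*(a) For every $N$, there are $N^2$ channels such that, under $\mathbf S\preceq P\mathbf I$ with $P$ sufficiently small, every global maximizer gives all users positive rates.*

*(b) The same conclusion holds under $\operatorname{tr}\mathbf S\le P$ for any $n$ unit-norm channels with $|\mathbf h_i^{\mathsf H}\mathbf h_j|^2=c<1/2$ for all $i\neq j$.*

*Proof.* Fix a cell. After unitary rotations, write $\mathbf W_i=[\mathbf W_i',\mathbf W_i'']$, where $\mathbf H_i\mathbf W_i'$ has $d_i$ independent columns and $\mathbf H_i\mathbf W_i''=\mathbf 0$. If $\sum_i d_i^2>N_k^2$, there are Hermitian matrices $\mathbf D_i$, not all zero, with $\sum_i\mathbf W_i'\mathbf D_i\mathbf W_i'^{\mathsf H}=\mathbf 0$.

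Replace $\mathbf W_i'$ by $\mathbf W_i'(\mathbf I+t\mathbf D_i)^{1/2}$ for small $|t|$. All $\mathbf S$ and $\mathbf T$ matrices are unchanged. The $\mathbf F$ matrices are affine in $t$, and at least one is nonconstant. Hence $f$ is strictly convex in $t$, contradicting local maximality.

For (a), choose $N^2$ vectors $\mathbf z_i$ whose outer products form a basis of the Hermitian matrices. Whiten them so that $\sum_i\mathbf z_i\mathbf z_i^{\mathsf H}=\mathbf I$, and put $\mathbf h_i=\mathbf z_i/\|\mathbf z_i\|$. Write $\mathbf w_i=\sqrt P\mathbf v_i$. As $P\to0$, $f/P$ converges uniformly to $a=\sum_i|\mathbf h_i^{\mathsf H}\mathbf v_i|^2\le N$. Equality holds exactly when $\mathbf v_i\in\mathbb C\mathbf h_i$ and $\sum_i\mathbf v_i\mathbf v_i^{\mathsf H}=\mathbf I$, that is, when $\mathbf v_i\mathbf v_i^{\mathsf H}=\mathbf z_i\mathbf z_i^{\mathsf H}$ for all $i$. Compactness gives the claim.

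For (b), expand $f=Pa-P^2b+O(P^3)$ uniformly in the $\mathbf v_i$. Now $a\le1$, with equality exactly when $\mathbf v_i=\sqrt{p_i}\mathbf h_i$ up to phases and $\sum_ip_i=1$. On this set, $b=c+(1/2-c)\sum_ip_i^2$. Any limit of maximizers as $P\to0$ lies in this set and minimizes $b$ on it. Hence it has $p_i=1/n$ for all $i$. ∎

Part (b) applies with $n=N^2-N+1$ whenever $N-1$ is a prime power [13]. Quadratically many streams can therefore be necessary under a total power constraint as well.

## IV. Stream Pruning

For $0<y\le1$, define

$$
\psi_{\rm c}(y)=\begin{cases}(1+\sqrt{1-y})^2/y,&y\le 3/4,\\ 9-8y,&y>3/4,\end{cases}
\qquad \psi_{\rm p}(y)=\frac{16}{y}-15 .
$$

For either subscript, set

$$
\rho(y)=\exp\left(-\int_0^y\frac{du}{u\,\psi(u)}\right).
$$

Integration gives $\rho_{\rm p}(y)=(1-15y/16)^{1/15}$ and

$$
\rho_{\rm c}(y)=\Big(\frac{1+t}{2}\Big)^2e^{(1-t)/(1+t)},\qquad t=\sqrt{1-y},\quad y\le\tfrac34.
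$$

Moreover, $\rho_{\rm c}(1)=\frac9{16}e^{1/3}4^{-1/9}>0.672$.

**Lemma 3.** *For either subscript and integers $m\ge N$,*

$$
\prod_{n>m}\left(1-\frac1{n\psi(N/n)}\right)\ge\rho(N/m).
$$

*Proof.* Since $\psi\ge1$, Bernoulli's inequality bounds the $n$-th factor below by $(1-1/n)^{1/\psi(N/n)}$. Since $\psi$ is decreasing, this is at least $\exp\big(-\int_{N/n}^{N/(n-1)}du/(u\psi(u))\big)$. Multiply over $n$. ∎

### A. Arbitrary covariance constraints

**Theorem 4.** *Given any beamformers and integers $m_k\ge N_k$, there are beamformers with the same covariances $\mathbf S_k$ and at most $m_k$ streams at BS $k$ such that each cell $k$ retains at least the fraction $\rho_{\rm c}(N_k/m_k)$ of its WSR.*

*Proof.* Fixing the covariances decouples the cells. We treat one cell, omit $k$, and assume $\mathbf S\ne\mathbf 0$. Write $\mathbf S=\mathbf B\mathbf B^{\mathsf H}$, where $\mathbf B$ has $N'\le N$ independent columns. The beamformers with this covariance, stacked side by side, are the matrices $\mathbf B\mathbf V$ with $\mathbf V\mathbf V^{\mathsf H}=\mathbf I_{N'}$.

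Fix receivers giving equality in Lemma 1 at the given beamformers. The cell's WSR is then at least

$$
\Phi(\mathbf V)=\sum_s\alpha_s\varphi(|\mathbf g_s^{\mathsf H}\mathbf v_s|^2),\qquad
\mathbf g_s=\frac{\mathbf B^{\mathsf H}\mathbf H^{\mathsf H}\mathbf u_s}{(\mathbf u_s^{\mathsf H}\mathbf T\mathbf u_s)^{1/2}},
$$

where $\mathbf H$ and $\mathbf T$ belong to the user of stream $s$. Since $\|\mathbf g_s\|<1$, each term is smooth and convex on the unit ball.

For $n\ge N$, let $\Phi_n$ be the maximum of $\Phi$ over such $\mathbf V$ with at most $n$ nonzero columns. For large $n$, it is at least the given WSR. By Lemma 3, it suffices to show

$$
\Delta:=\Phi_n-\Phi_{n-1}\le\frac{\Phi_n}{n\psi_{\rm c}(N/n)}\qquad(n>N). \tag{3}
$$

Take a maximizer $\mathbf V$ for $\Phi_n$. We may assume that it has exactly $n$ nonzero columns, since otherwise $\Delta=0$, and we discard its other columns. Put

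$$
x_s=|\mathbf g_s^{\mathsf H}\mathbf v_s|^2,\quad r_s=\alpha_s\varphi(x_s),\quad
y_s=\|\mathbf v_s\|^2,\quad \mathbf z_s=\frac{\alpha_s\mathbf g_s\mathbf g_s^{\mathsf H}\mathbf v_s}{1-x_s}.
$$

The differential of $\Phi$ is $2\Re\sum_s\mathbf z_s^{\mathsf H}d\mathbf v_s$. Optimality under $\mathbf V\mapsto\mathbf V\mathbf U$, with $\mathbf U$ unitary, shows that $\mathbf Z^{\mathsf H}\mathbf V$ is Hermitian. Thus $\mathbf z_s^{\mathsf H}\mathbf v_j=\mathbf v_s^{\mathsf H}\mathbf z_j$, and

$$
\sum_{s\ne j}\mathbf z_s^{\mathsf H}\mathbf v_j\mathbf v_j^{\mathsf H}\mathbf v_s
=\mathbf v_j^{\mathsf H}(\mathbf I-\mathbf v_j\mathbf v_j^{\mathsf H})\mathbf z_j
=(1-y_j)\frac{\alpha_jx_j}{1-x_j}\ge(1-y_j)r_j. \tag{4}
$$

Suppose $y_j<1$, and let $t=\sqrt{1-y_j}$. Delete column $j$ and multiply the other columns by

$$
(\mathbf I-\mathbf v_j\mathbf v_j^{\mathsf H})^{-1/2}=\mathbf I+\frac{\mathbf v_j\mathbf v_j^{\mathsf H}}{t(1+t)}.
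$$

This restores the covariance. By convexity and (4), the remaining streams gain at least $2tr_j/(1+t)$. Therefore

$$
\Delta\le r_j\frac{1-t}{1+t}. \tag{5}
$$

If $y_j=1$, the remaining matrix $\mathbf V_{-j}$ has rank $N'-1<n-1$. Choose a unit vector $\mathbf c$ in its kernel. Both matrices $\mathbf V_{-j}\pm\mathbf v_j\mathbf c^{\mathsf H}$ have covariance $\mathbf I$. By convexity, one of them has value at least $\Phi_n-r_j$. So (5) also holds with $t=0$.

Finally, let $\chi(y)=(1+t)/(1-t)$ with $t=\sqrt{1-y}$. Its derivative $-1/(t(1-t)^2)$ increases on $(0,3/4]$ and equals $-8$ at $y=3/4$. Also, $\chi(y)-(9-8y)=2t(1-2t)^2/(1-t)\ge0$. Hence $\psi_{\rm c}$ is a decreasing convex minorant of $\chi$. Since $\sum_jy_j=N'\le N$, (5) and Jensen's inequality give

$$
\Phi_n=\sum_jr_j\ge\Delta\sum_j\psi_{\rm c}(y_j)\ge\Delta\, n\,\psi_{\rm c}(N/n).
$$

This is (3). ∎

### B. Total power constraint

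Under a total power constraint, the covariance may change during pruning. For large arrays, this improves the guarantee.

**Theorem 5.** *There is an absolute constant $C$ such that every single-cell instance with $N$ antennas and a total power constraint satisfies*

$$
f_m\ge\left(\rho_{\rm p}(N/m)-\frac{CN^{3/4}}{m}\right)f^\star\qquad\text{for all }m\ge N.
$$

*Proof.* We work in the uplink (2). Let $\Phi_n$ be its optimum with at most $n$ positive powers, and let $\Delta=\Phi_n-\Phi_{n-1}$ for $n>N$. As before, we may take a maximizer with exactly $n$ positive powers. Define

$$
r_s=\alpha_s\varphi(x_s),\quad \beta_s=\frac{\alpha_s}{e_s},\quad \pi_s=\frac{q_s}{P},\quad
\mathbf b_s=\mathbf M^{-1}\mathbf a_s,\quad c_{sj}=\frac{|\Pi_{sj}|^2}{x_sx_j},
$$

$$
Y_j=\sum_{s\ne j}\beta_s|\Pi_{sj}|^2=x_j\sum_{s\ne j}\alpha_s\gamma_sc_{sj}.
$$

*Step 1: Stationarity.* We have $q_j\,\partial x_s/\partial q_j=\delta_{sj}x_j-|\Pi_{sj}|^2$ and $\sum_j|\Pi_{sj}|^2=x_s-\|\mathbf b_s\|^2$. The Lagrange conditions and their sum over $j$ therefore read

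$$
\alpha_jx_j-Y_j=\nu\pi_j,\qquad \nu=\sum_s\beta_s\|\mathbf b_s\|^2. \tag{6}
$$

Here $\nu$ is the uplink counterpart of the radial derivative in [3, Lemma 3]. It follows that $\nu\pi_j\le\alpha_jx_j\le r_j$. Also, $\|\mathbf b_j\|^2\le x_j-x_j^2=x_je_j$.

*Step 2: Deleting one stream.* Delete stream $j$ and divide the other powers by $1-\pi_j$. This rescaling is equivalent to lowering the noise power to $1-\pi_j$. The receiver

$$
\mathbf b_s'=(\mathbf M-\mathbf a_j\mathbf a_j^{\mathsf H})^{-1}\mathbf a_s=\mathbf b_s+\frac{\Pi_{js}}{e_j}\mathbf b_j
$$

then has MSE $e_s-|\Pi_{sj}|^2/e_j-\pi_j\|\mathbf b_s'\|^2$. The tangent bound for $-\log$ at $e_s$ yields

$$
\Delta\le r_j-(1+\gamma_j)Y_j-\pi_j\sum_{s\ne j}\beta_s\|\mathbf b_s'\|^2 .
$$

Expanding the squares and using Cauchy–Schwarz, the last sum is at least $\nu-\alpha_jx_j-2\sqrt{\nu\gamma_jY_j}$. By (6), for $0<\eta\le1/36$,

$$
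\begin{aligned}
\Delta&\le r_j-\alpha_jx_j-\gamma_jY_j+\pi_jr_j+2\sqrt{\pi_jr_j\gamma_jY_j}\\
&\le r_j-\alpha_jx_j-(1-\eta)\gamma_jY_j+2\pi_jr_j/\eta .
\end{aligned} \tag{7}
$$

*Step 3: Averaging over streams.* Since $\sum_j\sqrt{\pi_jr_j}\le\sqrt{\Phi_n}$, the set $J=\{j:\pi_jr_j\le\Phi_n/(\eta n)^2\}$ has at least $(1-\eta)n$ elements. Put $\Delta'=\Delta-2\Phi_n/(\eta^3n^2)$ and suppose first that $\Delta'>0$. For $j\in J$, (7) gives

$$
(1-\eta)\gamma_jY_j\le r_j-\Delta'-\alpha_jx_j. \tag{8}
$$

In particular, $\zeta_j:=r_j/\Delta'>1$.

The inequality $(1+\gamma)\log(1+\gamma)\le\gamma+\gamma^2/2$ and Cauchy–Schwarz imply

$$
\frac{r_j}{\alpha_jx_j}\le\Big(1+\frac{\gamma_j}{4}\Big)^2
\le\frac{\zeta_j}{\zeta_j-1}\Big(1+\frac{(\zeta_j-1)\gamma_j^2}{16}\Big).
$$

So the right side of (8) is at most $(\zeta_j-1)\alpha_jx_j\gamma_j^2/16$, and

$$
\zeta_j\ge1+16(1-\eta)\sum_{s\in J\setminus\{j\}}c_{sj}\frac{\alpha_s\gamma_s}{\alpha_j\gamma_j}.
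$$

The $c_{sj}$ are squared moduli of inner products of unit vectors in $\mathbb C^N$. The Welch bound thus gives $\sum_{s,j\in J}c_{sj}\ge|J|^2/N$. Summing over $j\in J$ and pairing each ratio with its reciprocal, we obtain

$$
\frac{\Phi_n}{\Delta'}\ge(1-\eta)|J|\Big(\frac{16|J|}{N}-15\Big)\ge(1-18\eta)\,n\psi_{\rm p}(N/n).
$$

The last step uses $|J|\ge(1-\eta)n$ and $\psi_{\rm p}(N/n)\ge n/N$. Since $(1-18\eta)^{-1}\le1+36\eta$,

$$
\Delta\le\frac{\Phi_n}{n\psi_{\rm p}(N/n)}+\frac{36\eta N+2\eta^{-3}}{n^2}f^\star .
$$

This is also true if $\Delta'\le0$. Take $\eta=N^{-1/4}/36$, iterate, and use Lemma 3 together with $\sum_{n>m}n^{-2}\le1/m$. ∎

### C. Zero-forcing

Let $f_{\rm ZF}$ be the largest weighted sum of stream rates attainable with beams and linear receivers that null all interference between streams. At most $N$ such streams have positive rate. For single-antenna users, this is ZF with optimal user selection and power allocation.

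**Theorem 6.** *Every single-cell instance with a total power constraint and largest weight $\alpha_{\max}$ satisfies*

$$
f_{\rm ZF}\ge(\ln2)f^\star-\min\{\alpha_{\max}/2,\ f_1\},
$$

*where $f_1$ is the best single-stream WSR. In particular, $f_{\rm ZF}\ge\frac{\ln 2}{2}f^\star$.*

*Proof.* Take optimal powers in (2), discard the zero ones, and let $\mathbf L$ be the Gram matrix of the $\mathbf a_s$. Draw a set $J$ with probability $\det\mathbf L_J/\det(\mathbf I+\mathbf L)$. This determinantal process has marginal kernel $\mathbf L(\mathbf I+\mathbf L)^{-1}=\boldsymbol\Pi$ [14], so

$$
\Pr(s\in J)=x_s,\qquad \Pr(s,j\in J)=x_sx_j-|\Pi_{sj}|^2\le x_sx_j\quad(s\ne j).
$$

The selected channels are linearly independent. Serve them by ZF with powers $P\omega_s/\Omega$, where $\omega_s=q_s/x_s$ and $\Omega=\sum_{j\in J}\omega_j$. If $J$ is empty, transmit nothing. Every realization meets the power constraint.

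The ZF gain of stream $s$ is the squared distance from $\mathbf h_s$ to the span of the other selected channels, namely $G_s=\det\mathbf L_J/(q_s\det\mathbf L_{J\setminus\{s\}})$. The determinant cancellation familiar from volume sampling [11] gives

$$
\mathbb E[G_s^{-1}\mid s\in J]\le\frac{q_s\Pr(s\notin J)}{x_s}=\frac{q_s}{\gamma_s}.
$$

The bound on pair probabilities gives

$$
\mathbb E[\Omega\mid s\in J]\le\omega_s+P-q_s=P+\frac{q_s}{\gamma_s}.
$$

For $c>0$, the function $\log(1+c/(ab))$ is decreasing and jointly convex in $a,b>0$, being an increasing convex function of $-\log a-\log b$. Put $\theta_s=P\gamma_s/q_s$. By Jensen's inequality, the expected rate of stream $s$ is at least

$$
x_s\log\Big(1+\frac{(1+\gamma_s)\theta_s}{1+\theta_s}\Big)
\ge x_s\log(2+\gamma_s)-\frac{q_s}{P}\cdot\frac{\theta_s}{1+2\theta_s}, \tag{9}
$$

where we used $\log(A/B)\le(A-B)/B$.

The functions $\gamma\log(2+\gamma)$ and $(\ln2)(1+\gamma)\log(1+\gamma)$ agree to first order at zero. Their second derivatives satisfy $(4+\gamma)/(2+\gamma)^2\ge(\ln2)/(1+\gamma)$. Hence $x_s\log(2+\gamma_s)\ge(\ln2)\log(1+\gamma_s)$.

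Finally, $\theta_s\le P\|\mathbf h_s\|^2$. Thus $\alpha_s\theta_s/(1+2\theta_s)$ is bounded both by $\alpha_{\max}/2$ and by $\alpha_s\log(1+P\|\mathbf h_s\|^2)\le f_1$. Multiply (9) by $\alpha_s$ and sum to obtain the first claim. The second follows from $f_1\le f_{\rm ZF}$. ∎

## V. Tightness of the Bounds

One random ensemble provides upper bounds for all three guarantees. Let $\Lambda_y$ have the Marchenko–Pastur law with mean one and variance $y$, and define

$$
\bar\rho_{\rm c}(y)=\big(\mathbb E\sqrt{\Lambda_y}\big)^2,\qquad
\bar\rho_{\rm p}(y)=\frac4y\log\frac{2+y+\sqrt{(2+y)^2+12}}{6}.
$$

**Theorem 7.** *Consider one cell with $N$ antennas and $N^2$ single-antenna users. Weights and noise powers equal one, and the channels are independent $\mathcal{CN}(\mathbf 0,\mathbf I/N)$ vectors. Fix $y\in(0,1]$ and $\epsilon>0$, and let $m=\lceil N/y\rceil$. With probability tending to one as $N\to\infty$:*

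*(a) under $\mathbf S\preceq N^{-1}\mathbf I$, we have $f_m/f^\star\le\bar\rho_{\rm c}(y)+\epsilon$;*

*(b) under $\operatorname{tr}\mathbf S\le N/3$, we have $f_m/f^\star\le\bar\rho_{\rm p}(y)+\epsilon$;*

*(c) under $\operatorname{tr}\mathbf S\le(2\ln2-1)N$, we have $f_{\rm ZF}/f^\star\le\ln2+\epsilon$.*

*Proof.* Let $\mathbf H$ have the channels as its columns, and fix a small $\delta>0$. Standard Gaussian estimates [15] give $\|\mathbf H\|_2^2=(1+o(1))N$ and $\max_i|\|\mathbf h_i\|^2-1|=o(1)$ in probability.

Use matched filters $\mathbf W\propto\mathbf H$, scaled to meet the constraint. In (a), every user has signal power $(1+o(1))N^{-2}$ and vanishing interference, so $f^\star\ge1-o(1)$. With total power $\xi N$, every user has signal power $(\xi+o(1))/N$ and interference at most $\xi+o(1)$. Hence

$$
f^\star\ge(1-o(1))\frac{\xi N}{1+\xi}. \tag{10}
$$

*Part (a).* Write $\mathbf W=\mathbf V/\sqrt N$ with $\|\mathbf V\|_2\le1$. For a set $J$ of $m$ users, the sum rate is at most

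$$
\frac1N\sum_{i\in J}|\mathbf h_i^{\mathsf H}\mathbf v_i|^2\le\frac1N\max_{\mathbf t\in\mathbb R^m,\ \|\mathbf t\|=1}\|\mathbf H_J\operatorname{diag}(\mathbf t)\|_*^2,
$$

where $\|\cdot\|_*$ is the nuclear norm. For fixed $J$ and $\mathbf t$, the mean of this norm is $\mathbb E\operatorname{tr}(\sum_it_i^2\mathbf h_i\mathbf h_i^{\mathsf H})^{1/2}$. It is concave and symmetric in the $t_i^2$, so it is largest at $t_i^2=1/m$. By the Marchenko–Pastur theorem [16], it is at most $\sqrt N(\mathbb E\sqrt{\Lambda_y}+o(1))$.

The norm is 1-Lipschitz in $\mathbf H$ for the Frobenius distance. By Gaussian concentration, it exceeds its mean by $\delta\sqrt N$ with probability at most $e^{-\delta^2N^2}$. There are $e^{O(N\log N)}$ choices of $J$ and of $\mathbf t$ in a $\delta$-net of the sphere. Passing from the net to the sphere costs a factor $(1-\delta)^{-1}$. A union bound proves (a).

*A uniform estimate.* Consider a fixed family of $e^{O(N\log N)}$ matrices $\mathbf 0\preceq\mathbf Q\preceq\mathbf I$, each a function of the channels in a prescribed index set. Let $\ell=\lceil\sqrt N\rceil$. With probability tending to one, every member has fewer than $\ell$ indices $i$ outside its index set for which

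$$
\mathbf h_i^{\mathsf H}\mathbf Q\mathbf h_i>\operatorname{tr}(\mathbf Q)/N+\delta. \tag{11}
$$

Indeed, given $\mathbf Q$, these events are independent. By Bernstein's inequality, each has probability at most $e^{-c\delta^2N}$ for an absolute $c>0$. The union bound $e^{O(N\log N)}N^{2\ell}e^{-c\delta^2N\ell}$ tends to zero.

*Part (b).* We use a uniform form of the effective-bandwidth argument of Tse and Hanly [17]. Apply the estimate to $\mathbf Q=\mathbf M^{-1}$, for all uplink power vectors with at most $m$ nonzero entries, all multiples of $1/N$, and with sum at most $N/3$.

Now take any feasible $\mathbf q$ with at most $m$ nonzero entries, and put $\tau=\operatorname{tr}(\mathbf M^{-1})/N$. Call $i$ exceptional if $\gamma_i>q_i(\tau+2\delta)$. Suppose there are $\ell$ exceptional users. Set their powers to zero and round the others down to the grid, obtaining $\tilde{\mathbf M}$. The first operation raises the trace of the inverse by at most $\ell$, and the second by at most $2m/N$. For each deleted user, $\tilde{\mathbf M}\preceq\mathbf M-\mathbf a_i\mathbf a_i^{\mathsf H}$, so $\mathbf h_i^{\mathsf H}\tilde{\mathbf M}^{-1}\mathbf h_i\ge\gamma_i/q_i$. For large $N$, all $\ell$ users satisfy (11), a contradiction.

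The exceptional users therefore contribute $O(\sqrt N\log N)$ to the sum rate. Since $\sum_ix_i=N(1-\tau)$, the other users satisfy

$$
\sum_i(3\gamma_i+x_i)\le N(1+2\delta).
$$

In terms of the rate $R_i$, the summand is $\vartheta(R_i)$, where $\vartheta(R)=3(e^R-1)+1-e^{-R}$. This function is increasing and convex on $[0,\infty)$ and vanishes at zero. Duality and Jensen's inequality give $f_m\le m\,\vartheta^{-1}(y(1+2\delta))+o(N)$. Since $\bar\rho_{\rm p}(y)=4\vartheta^{-1}(y)/y$, (10) with $\xi=1/3$ proves (b).

*Part (c).* Apply the estimate to the projectors onto the orthogonal complements of spans of at most $N$ channels. In any ZF set of $bN\le N$ users, fewer than $\ell$ users have gain above $1-b+2\delta$. Otherwise, $\ell$ of them would satisfy (11) for the projector defined by the remaining users. By concavity of the logarithm,

$$
f_{\rm ZF}\le N\sup_{0<b\le1}b\log\Big(1+\frac{\xi(1-b+2\delta)}{b}\Big)+o(N).
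$$

As $\delta\to0$, the function of $b$ converges uniformly to the concave function $b\log(1-\xi+\xi/b)$. At $b=\xi/(1+\xi)$, its derivative is $\ln2-(1+\xi)/2$, which vanishes for $\xi=2\ln2-1$. Its maximum is thus $\xi\ln2/(1+\xi)$. Comparison with (10) proves (c). ∎

Since $f^\star\to\infty$ in part (c), the factor $\ln2$ in Theorem 6 cannot be increased, even if the additive term is replaced by any constant multiple of $\alpha_{\max}$.

**Corollary 8.** *Let every BS have $N$ antennas, and let $m=\lceil N/y\rceil$. Let $\mathcal L_{\rm c}(y)$ be the upper limit, as $N\to\infty$, of the supremum of $1-f_m/f^\star$ over instances of (1) with $f^\star>0$. Define $\mathcal L_{\rm p}(y)$ likewise for single-cell instances with a total power constraint. As $y\to0$,*

$$
\mathcal L_{\rm c}(y)=\frac y4+o(y),\qquad \mathcal L_{\rm p}(y)=\frac y{16}+o(y).
$$

*Proof.* Theorems 4, 5, and 7 give $1-\bar\rho\le\mathcal L\le1-\rho$ for either subscript. The variable $\Lambda_y$ has mean one, variance $y$, and support within $O(\sqrt y)$ of one. Hence $\mathbb E\sqrt{\Lambda_y}=1-y/8+o(y)$. The other three expansions follow from the explicit formulas. ∎

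Table I evaluates the bounds. The value $\bar\rho_{\rm c}(1)=64/(9\pi^2)$ also appears in the little Grothendieck problem over the unitary group [18].

**Table I.** Bounds on the worst-case retained fraction as $N\to\infty$, rounded outward. The lower bounds in the middle column hold for every $N$.

| Streams per BS | Arbitrary covariance constraints | Single cell, total power |
|---|---|---|
| $N$ | 0.672 to 0.721 | 0.831 to 0.937 |
| $2N$ | 0.864 to 0.871 | 0.958 to 0.969 |
| $4N$ | 0.935 to 0.937 | 0.982 to 0.985 |

## VI. Conclusion

We have studied the number of streams carried by WSR-optimal beamformers under covariance constraints. Exact optimality can require $N^2$ streams, whereas $N$ streams always retain more than two thirds of the WSR. As $N\to\infty$ and then $m/N\to\infty$, the worst-case loss with $m$ streams is asymptotic to $N/(4m)$ in general, and to $N/(16m)$ for a single cell with a total power constraint. In the latter setting, $\ln2$ is the best factor that ZF can guarantee up to an additive constant times the largest weight. Two questions remain open. The exact worst-case ratio at a fixed $m/N$ is only bracketed by our bounds. Theorems 4 and 5 are existence results, and we have not given polynomial-time algorithms attaining them.
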